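# The Memory Cost of Learning OOMs Online

Claude

*Autonomous unpublished manuscript*

## Summary

An online learner for observable operator models (OOMs) updates its state on each symbol and then discards the symbol. We study what this costs. Fix the alphabet and the model dimension $m$. Let $R(t,S)$ be the minimax expected log-loss regret on $t$ symbols among learners that retain $S$ bits, where $\log_2t\le S\le t$. A learner that stores the data has regret $O(\log t)$.

We prove that $R(t,S)\ge c_\epsilon(t/S)^{1/2-\epsilon}$ for every $m\ge3$ and $\epsilon>0$. This holds even for stationary ergodic binary sources with a single unknown parameter. Logarithmic worst-case regret therefore requires memory within a polylogarithmic factor of the length of the data. In higher dimensions the exponent rises to $1-O(1/m)$.

We also give upper bounds, with no restriction on running time. For each fixed dimension, once $S$ exceeds a power of $\log t$, the regret is at most a power of $t/S$ smaller than one, up to logarithmic factors. If $S=t^{o(1)}$ and $S$ is at least a sufficiently large multiple of $\log t$, the optimal regret is $t^{1-\Theta(1/m)}$. A learner that estimates its model from fixed-size counting matrices attains this order.

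## 1 Introduction

Observable operator models [11] describe a symbol process by one linear operator per symbol. They include hidden Markov models (HMMs), and from dimension three onward they also include processes, such as the probability clock, that no finite HMM generates. Their operators can be estimated from a linear equation whose coefficients are word counts.

Zhao and Jaeger [20] turned this into an online method, the *error controlling* (EC) algorithm. It maintains the counting matrices, keeps the learning equation well conditioned, and updates the operators by formulas resembling recursive least squares. They observed that memory limits the length of the counted words, so that their algorithm can use only short-range information. This raises a question about online learning in general. *Can some better small summary of the stream do as well as keeping the stream?*

For linear regression, and for Markov chains of fixed order [13], the answer is yes. We show that for OOMs of any fixed dimension $m\ge3$ it is no. To come near the worst-case regret of a batch learner, an online learner must keep almost as many bits as it has read. We also show that counting matrices are, at the level of the exponent $1-\Theta(1/m)$, as good as any other small summary.

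Earlier work approaches the question from three sides.

- **Learning and prediction.** Spectral methods have finite-sample guarantees when certain singular values are bounded below [7, 10]. Han, Jiang and Wu [9] obtain logarithmic redundancy for HMMs of fixed size without such assumptions, and without a memory constraint. Sharan et al. [18] study predictors that see only a recent window.
- **Finite-memory inference.** The results on universal prediction surveyed in [1] mainly concern simple predictor classes, for which $O(\log t)$ bits suffice.
- **Memory lower bounds.** Hidden biases and correlations [4, 6, 17] and parities [8, 16] are hard to learn with little memory. The optimal bound for noisy parity was obtained recently [21, 22]. With the encoding of Mossel and Roch [15], it gives nearly linear memory bounds for HMMs whose number of states grows like $\log t$.

In the last group the dimension of the problem grows. Here the number of parameters is fixed, and that encoding would leave only a bounded number of parities. We use instead a clock of unknown frequency that stays coherent for about $n$ steps. There are about $n$ distinguishable frequencies, and we prove that $S$ bits can follow little more than a fraction $S/n$ of them at a time. To our knowledge, no polynomial memory lower bound for logarithmic regret was known for OOMs of fixed dimension.

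Section 2 sets out the problem and the results. Section 3 develops the tools for the lower bounds, and Section 4 constructs the hard sources. Section 5 gives the learning algorithms, and Section 6 lists what remains open.

## 2 OOMs and Online Learners

### 2.1 The Basics of OOMs

Let $O$ be an alphabet of size $\ell\ge2$. For a word $\bar a=a_1\cdots a_n$, put $\tau_{\bar a}=\tau_{a_n}\cdots\tau_{a_1}$. A process $P$ has *dimension at most $m$* if
$$P(\bar a)=\sigma\tau_{\bar a}w_0\qquad\text{for all }\bar a, \tag{2.1}$$
with $\tau_a\in\mathbb R^{m\times m}$, a column $w_0$ and a row $\sigma$. A change of basis gives the usual convention $\sigma=\mathbf 1^{\mathsf T}$. We write
$$D=\ell m^2,\qquad \|P-P'\|_n=\sum_{\bar a\in O^n}|P(\bar a)-P'(\bar a)|.$$
This distance is nondecreasing in $n$. The constants $c,C>0$ may change from line to line. They depend only on $\ell$, $m$ and the fixed parameters $k,\epsilon,p$ introduced below.

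The following normal form is standard in substance; compare [7, 14].

**Proposition 1.** *Every process of dimension at most $m$ has an OOM (2.1) and a norm on $\mathbb R^m$ such that*
$$|v|_\infty\le\|v\|\le|v|_1,\qquad|\sigma v|\le\|v\|,\qquad\sum_a\|\tau_av\|\le\|v\|,\qquad\|w_0\|=1. \tag{2.2}$$

*Proof.* The conditional laws of the future span a space of signed measures of dimension at most $m$. On it take $\tau_a\mu=\mu(a\,\cdot)$, let $\sigma$ be the total mass, and use the variation norm. An Auerbach basis gives the first two inequalities. Pad with zero operators if necessary. ∎

We call such an OOM *normal*. Its entries lie in $[-1,1]$. Conditioning on a word, or averaging conditional laws, changes only $w_0$ and preserves normality.

If the entries of two normal OOMs differ by at most $\eta$, replacing one factor at a time in (2.1) gives $\|P-P'\|_t\le3tD\eta$. Hence, for $t\ge2$, every family of normal OOMs contains a $t^{-4}$-net for $\|\cdot\|_t$ with at most $e^r$ members, where $r=C\log t$.

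### 2.2 The Problem and the Main Results

**Definition 1.** A *machine with $S$ bits* reads $Y_1,\dots,Y_t$ and updates a state $M_i=F_i(M_{i-1},Y_i)\in\{0,1\}^S$. A *learner* is a machine that also announces a distribution $q_i(\cdot\mid M_{i-1})$ before reading $Y_i$. The maps $F_i,q_i$ are arbitrary and may depend on $t$ and on a random seed. With $Q(Y_1\cdots Y_t)=\prod_iq_i(Y_i\mid M_{i-1})$, the *regret* on $P$ is
$$\mathbb E\log\frac{P(Y_1\cdots Y_t)}{Q(Y_1\cdots Y_t)} .$$
We denote by $R(t,S)$ the minimax regret over processes of dimension at most $m$.

At fixed word length and $O(\log t)$-bit precision, online EC is a learner with $S=O(\log t)$. This is so for every choice of its adjustable matrices, threshold and forgetting factor.

Throughout, $t\ge2$ and $\log_2t\le S\le t$.

**Theorem 1.** *Let $\epsilon>0$ and let $k\ge1$ be an integer.*

*(a) If $m\ge3$, then $R(t,S)\ge c\,(t/S)^{1/2-\epsilon}$.*

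*(b) If $\ell\ge4$ and $m\ge4k$, or if $\ell\ge2$ and $m\ge12k$, then $R(t,S)\ge c\,(t/S)^{k/(k+1)-\epsilon}$.*

*Both bounds remain true when the source is required to be stationary and ergodic.*

**Theorem 2.** *For all $\ell$ and $m$, with no assumption of stationarity, mixing or conditioning:*

*(a) $R(t,S)\le C\,(t/S)\log t$.*

*(b) If $S\ge C\log t$, then $R(t,S)\le C\,t^{1-1/(8m+2)}\log t$. The learner estimates its model from the counts of words of one fixed length.*

*(c) If $S\ge C\log^{D+1}t$, then $R(t,S)\le C\,(t/S)^{1-1/(2D+2)}\log^{D+2}t$.*

**Corollary 1.** *Fix $\ell\ge2$ and $m\ge3$, and let $t\to\infty$.*

*(i) Regret $O(\log t)$ is attainable with $S=t$. It requires $S\ge t/\log^{2+\epsilon}t$ for every $\epsilon>0$ and all large $t$.*

*(ii) If $C\log t\le S\le t^{o(1)}$, then*
$$t^{1-\min\{1/2,\,12/m\}-o(1)}\le R(t,S)\le t^{1-1/(8m+2)+o(1)}.$$

*A remark on the quantifiers.* These are minimax statements, and the coherence time of the hard source grows with $t$ and $S$. They do not contradict consistency on any one fixed source. The loss comes from learning and not from filtering, since a *known* OOM can be predicted with $O(\log t)$ bits and regret $O(1)$ (Subsection 5.1).

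## 3 What a Small Memory Can Retain

### 3.1 From Testing to Regret

Let $U$ be an i.i.d. process on at most four letters, all of positive probability. Let $(P_\theta)$ be a family of processes on the same letters, with a prior on $\theta$. Put $S'=C_0S$, where $C_0$ is a sufficiently large absolute integer.

**Proposition 2.** *Suppose that*

*(i) for every deterministic machine with $S'$ bits, the total variation distance between the laws of $M_t$ under $U$ and under $P_\theta$ is at most $1/8$ on average over $\theta$;*

*(ii) $\sum_{\bar a\in O^t}\sqrt{P_\theta(\bar a)U(\bar a)}\le e^{-\rho}$ for every $\theta$.*

*Then every learner with $S$ bits has average regret at least $\rho/2-4$.*

*Proof.* Fix the seed, and assume $\rho\ge8$. Round $\max\{q_i(a),1/(\ell t)\}$ up to a number $q_i'(a)$ of the form $e^{-j/t}$ with $j$ an integer. Then $\sum_aq_i'(a)\le e^{2/t}$. So $Q'=\prod_iq_i'$ dominates $Q$ and has total mass at most $e^2$.

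A machine with $S+O(\log t)\le S'$ bits can hold the learner's state, the integer $t\log Q'$ and the letter counts. Its final state determines whether $Q'\le e^5U$. That event has $U$-probability at least $1-e^{-3}$. By (i), its average $P_\theta$-probability is at least $7/8-e^{-3}$. By (ii),
$$P_\theta\{P_\theta<e^\rho U\}\le e^{-\rho/2}.$$
Thus $\log(P_\theta/Q)\ge\rho-5$ with average probability at least $1/2$. The negative part of $\log(P_\theta/Q)$ has mean at most $\mathbb E_{P_\theta}[Q/P_\theta]\le1$. ∎

To verify (i) we follow the memory states block by block, as is done for independent samples in [17]. Suppose a record of such states has likelihood ratio $\Lambda=\prod_j(1+\Delta_j)$, where the $\Delta_j$ are martingale differences under $U$. Put $V=\sum_j\mathbb E_U\Delta_j^2$. With probability at least $1-4V$, all $|\Delta_j|\le1/2$, and then $\Lambda\ge1+\sum\Delta_j-\sum\Delta_j^2$. The total variation distance between the two laws of the record is therefore
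$$\mathbb E_U(1-\Lambda)_+\le\sqrt V+5V. \tag{3.1}$$
By concavity, (3.1) may be averaged over $\theta$.

### 3.2 Compressing a Nonlinear Spectrum

The main tool concerns Fourier sums whose coefficients themselves depend on the data and on the frequency.

Let $x_1,\dots,x_L$ be independent uniform signs. Let $\theta$ be independent of them and uniform on $[0,2\pi)$, and put $z=e^{\mathrm i\theta}$. The norms $\|\cdot\|_p$ are taken over $x$ and $\theta$ together, and $\int$ denotes the average over $\theta$. We use Burkholder's inequality [5] in the form $\|\sum d_i\|_p^2\le C_p\sum\|d_i\|_p^2$, valid for martingale differences and $p\ge2$.

**Proposition 3.** *Let $p>4$. For each $\theta$, let $(W_i)_{0\le i<L}$ be a complex martingale with respect to the signs, with $\|W_0\|_p\le1$ and $\|W_i-W_{i-1}\|_p\le L^{-1/2}$. Let*
$$Z=L^{-1/2}\operatorname{Re}\sum_{i=1}^L\alpha_ix_iz^{\nu_i}W_{i-1},$$
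*where the $\alpha_i$ are constants with $|\alpha_i|\le1$ and the $\nu_i$ are distinct integers. If $M=M(x)$ takes at most $2^S$ values, for an integer $S\ge1$, then*
$$\Gamma:=\mathbb E\big(\mathbb E[Z\mid M,\theta]\big)^2\le C_p(S/L)^{1-3/p}.$$

*Proof.* Write $g_M(\theta)=\mathbb E[Z\mid M,\theta]$, so that $\Gamma=\mathbb E[g_MZ]$. Burkholder's inequality gives
$$\|W_j-W_i\|_p\le C\sqrt{|j-i|/L},\qquad\|g_M\|_p\le\|Z\|_p\le C. \tag{3.2}$$
We may therefore assume $S<L$.

*Freezing the coefficients.* Put $i^*=S\lfloor(i-1)/S\rfloor$. Let $Z^*$ be $Z$ with $W_{i-1}$ replaced by $W_{i^*}$. By orthogonality, $\mathbb E(Z-Z^*)^2\le S/L$. Hence
$$\Gamma\le\sqrt{\Gamma S/L}+\mathbb E[g_MZ^*]. \tag{3.3}$$

*Paying for the message.* For each possible value $\mu$ of $M$,
$$\int g_\mu Z^*=\sum_ix_ib_i(\mu),\qquad b_i(\mu)=L^{-1/2}\operatorname{Re}\Big(\alpha_i\int g_\mu z^{\nu_i}W_{i^*}\Big).$$
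Here $g_\mu$ is a deterministic function, so $b_i(\mu)$ depends only on $x_1,\dots,x_{i-1}$. Put $B(\mu)=\sum_ib_i(\mu)^2$. For every $\lambda>0$,
$$\mathbb E\sum_\mu\exp\Big(\lambda\sum_ix_ib_i(\mu)-\tfrac12\lambda^2B(\mu)\Big)\le2^S.$$
Keep only the term $\mu=M$, apply Jensen's inequality, and optimize over $\lambda$. This gives
$$\mathbb E[g_MZ^*]\le\sqrt{2S\,\mathbb EB(M)}. \tag{3.4}$$

*Bounding the quadratic variation.* We use the dyadic decomposition of Rademacher and Menshov. Let $J=\lceil\log_2(L/S)\rceil$. For $0\le j<J$, let $\mathcal I_j$ consist of the intervals $((h-1)2^jS,\,h2^jS]$, $h\ge1$, contained in $(0,L-1]$. Write $\Delta_IW$ for the increment of $W$ over $I$.

By the binary expansion of $i^*/S$, each $W_{i^*}$ is the sum of $W_0$ and at most one increment from each $\mathcal I_j$. Apply Cauchy–Schwarz to these $J+1$ terms. For each interval, extend the sum to all $i$ and apply Bessel's inequality to the characters $z^{\nu_i}$. For every $x$ and $\mu$ this yields
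$$B(\mu)\le\frac{J+1}{L}\int g_\mu^2H,\qquad H=|W_0|^2+\sum_{j<J}\sum_{I\in\mathcal I_j}|\Delta_IW|^2.$$
By (3.2), $\|H\|_{p/2}\le C(J+1)$. Put $\eta=2/(p-2)$. Hölder's inequality and interpolation between $L^2$ and $L^p$ give
$$\mathbb E[g_M^2H]\le\|H\|_{p/2}\,\|g_M\|_{2p/(p-2)}^2\le C(J+1)\Gamma^{1-\eta}.$$
Insert this in (3.4) and (3.3), and use $\Gamma\le C$. We obtain $\Gamma^{1+\eta}\le C(J+1)^2S/L$. Since $1/(1+\eta)=1-2/p$, the claim follows after absorbing the logarithmic factor. ∎

## 4 Two Families of Clocks

Fix $0<\epsilon<1/2$ and $p=3/\epsilon$. For an integer $n$ with $8\le n\le t$, put
$$s=n^{-1/2},\qquad\gamma=\sqrt{1-s^2},\qquad\text{so that }\gamma^{2n}\ge1/4.$$
Since $\cos^2\phi+\cos^22\phi\ge1/4$, every $\theta$ satisfies
$$\sum_{j=1}^L\cos^2j\theta\ge\lfloor L/2\rfloor/8. \tag{4.1}$$
The recursions below are damped relatives of those in nonlinear Fourier analysis [19]. The first also resembles a weakly measured precessing qubit [12].

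### 4.1 A Three-Dimensional Binary Clock

On $\mathbb R\times\mathbb C$, define for $x=\pm1$
$$\tau_x(\pi,u)=\tfrac12\big(\pi+\gamma sx\operatorname{Re}u,\ \ z(\gamma u+sx\pi)\big), \tag{4.2}$$
with $\sigma(\pi,u)=\pi$ and $w_0=(1,0)$. If $|u|\le\pi$, then
$$|\gamma u+sx\pi|^2\le\pi^2+2\gamma sx\pi\operatorname{Re}u\le(\pi+\gamma sx\operatorname{Re}u)^2.$$
So the cone $|u|\le\pi$ is invariant, and (4.2) defines a process $P_\theta$. The sum $\tau=\tau_++\tau_-$ sends $(\pi,u)$ to $(\pi,\gamma zu)$. It fixes $w_0$ and its powers converge to $w_0\sigma$, so $P_\theta$ is stationary and mixing.

Let $U$ be the fair coin process, and give $\theta$ the uniform prior.

**Proposition 4.** *For this family, condition (ii) of Proposition 2 holds with $\rho=c\lfloor t/n\rfloor$. The average distance in condition (i) is at most $\sqrt V+5V$, where $V=C(t/n)(S'/n)^{1-\epsilon}$.*

*Proof.* All expectations are under $U$. For $|v|\le1$, put $(\pi_i,u_i)=2^i\tau_{x_1\cdots x_i}(1,v)$. Thus $\pi_i=\pi_i(v)$ is the likelihood ratio of $i$ symbols generated from the state $(1,v)$. Each step multiplies it by $1+x_i\xi$, with $\xi$ predictable and $|\xi|\le s$. Hence $\mathbb E\pi_i^p\le(1+Cs^2)^i\le C$ for $i\le n$. Solving the recursion gives
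$$u_i=(\gamma z)^iv+s\sum_{j\le i}\gamma^{i-j}z^{i-j+1}x_j\pi_{j-1},\qquad\pi_n-1=\gamma s\sum_{i\le n}x_i\operatorname{Re}u_{i-1}. \tag{4.3}$$

*The source is far from the coin.* By (4.1), (4.3) and $\mathbb E\pi_j^2\ge1$, we have $\mathbb E(\operatorname{Re}u_i)^2\ge\lfloor i/2\rfloor/(32n)$ for $i\le n$. Consequently $\mathbb E(\pi_n-1)^2\ge c$. By Cauchy–Schwarz,
$$\big(\mathbb E(\pi_n-1)^2\big)^2\le\mathbb E(\sqrt{\pi_n}-1)^2\cdot\mathbb E\big[(\sqrt{\pi_n}+1)^2(\pi_n-1)^2\big].$$
The last factor is bounded. So $\mathbb E\sqrt{\pi_n}=1-\frac12\mathbb E(\sqrt{\pi_n}-1)^2\le1-c$, uniformly in $v$ and $\theta$. Applying this to successive blocks of length $n$ proves (ii).

*A small machine cannot see the difference.* For fixed $v$, the sequence $W_i=(\gamma z)^{-i}u_i$ is a martingale with increments of modulus at most $2s\pi_{i-1}$, for $i\le n$. Moreover,
$$\pi_n-1=s\operatorname{Re}\sum_{i\le n}\gamma^ix_iz^{i-1}W_{i-1}.$$
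Let $M$ be any $S'$-bit function of a block, and put $G(v)=\mathbb E[\pi_n(v)-1\mid M,\theta]$. Proposition 3 gives $\mathbb EG(v)^2\le C(S'/n)^{1-\epsilon}$. The function $G$ is real-affine in $v$, so its values at $0,1,\mathrm i$ control it on the unit disc. Therefore
$$\mathbb E\sup_{|v|\le1}G(v)^2\le C(S'/n)^{1-\epsilon}. \tag{4.4}$$

Freeze the machine after time $t$, and record its states after each of the first $\lceil t/n\rceil$ blocks. Let $\mathcal G_j$ be the record after $j$ blocks, and let $\Lambda_j$ be its likelihood ratio. Starting from $w_0$, convexity of the cone gives
$$\mathbb E[(\pi_{jn},u_{jn})\mid\mathcal G_j]=\Lambda_j(1,v_j),\qquad|v_j|\le1,$$
where $v_j$ may depend on $\theta$.

Under $U$, the blocks are conditionally independent given the record. The conditional law of a block depends only on the machine states at its two ends. It follows that $\Lambda_{j+1}=\Lambda_j(1+G(v_j))$, where $G$ is formed from the map taking block $j+1$ to its final state. The terms $G(v_j)$ are martingale differences. Conditionally on $\mathcal G_j$ that map is fixed, so (4.4) applies. Now use (3.1). ∎

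### 4.2 A Relay of Clocks

To raise the exponent, we make the visible signal a product of $k$ clock readings.

A letter is now a pair $(f,x)\in\{0,1\}\times\{\pm1\}$. Under $U$, the flag $f$ equals $1$ with probability $1/n$, and the sign $x$ is independent and uniform. A *stage* consists of $L\ge0$ unflagged letters and the flagged letter that follows them. We group the stages into *cycles* of $k$.

For the unflagged signs $x=(x_1,\dots,x_L)$ of a stage, start from $(u_0,w_0)=(0,1)\in\mathbb C\times\mathbb R$ and put
$$u_i=z(\gamma u_{i-1}+sx_iw_{i-1}),\qquad w_i=\gamma w_{i-1}-sx_i\operatorname{Re}u_{i-1}. \tag{4.5}$$
Define $\chi_\theta(x)=\operatorname{Re}u_L$. The quantity $|u_i|^2+w_i^2$ does not increase, so $|\chi_\theta|\le1$.

Let $\theta=(\theta_1,\dots,\theta_k)$ have independent uniform coordinates. The process $P_\theta$ is generated like $U$, with one exception. The last sign $y$ of each cycle has conditional mean
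$$\tfrac12\prod_{j=1}^k\chi_{\theta_j}(x^{(j)}),$$
where $x^{(j)}$ lists the unflagged signs of stage $j$.

This process has dimension at most $4k$. Take $k$ copies of $\mathbb R\times\mathbb C\times\mathbb R$, write $(\pi,u,w)_j$ for a vector in copy $j$, and let $\sigma$ add the $\pi$-coordinates. The initial state is $(1,0,1)_1$, and the operators act as follows.

- The letter $(0,x)$ applies (4.5) with frequency $\theta_j$ to $(u,w)$, and multiplies the whole vector by $(1-1/n)/2$.
- For $j<k$, the letter $(1,x)$ sends $(\pi,u,w)_j$ to $\frac1{2n}(\pi,0,\operatorname{Re}u)_{j+1}$.
- For $j=k$, it sends $(\pi,u,w)_k$ to $\frac1{2n}(\pi+\frac12x\operatorname{Re}u)\,(1,0,1)_1$.

**Proposition 5.** *For this family, condition (ii) of Proposition 2 holds with $\rho=ct/n-C$. The average distance in condition (i) is at most $1/16+\sqrt V+5V$, where $V=C(t/n)(S'/n)^{k(1-\epsilon)}$.*

*Proof.* Expectations are again under $U$. For a stage of length $L\ge1$, the sequence $W_i=\gamma^{L-1-i}w_i$, $0\le i<L$, is a martingale. It has $W_0=\gamma^{L-1}$ and increments at most $s$, and
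$$\chi_\theta=s\operatorname{Re}\sum_{i\le L}x_iz^{L-i+1}W_{i-1}. \tag{4.6}$$

*Condition (ii).* By (4.1), $\mathbb E[\chi_\theta^2\mid L]\ge s^2\gamma^{2L}\lfloor L/2\rfloor/8$. The event $n\le L\le2n$ has probability at least $c$, so $\mathbb E\chi_\theta^2\ge c$ for every $\theta$.

Each completed cycle contributes the factor $1+\frac12y\prod_j\chi_{\theta_j}$ to the likelihood ratio. The square root of this factor has mean at most $1-\frac1{32}\prod_j\mathbb E\chi_{\theta_j}^2\le1-c$. It also has mean at most one conditionally on the flags. By Chernoff's bound, at least $\lfloor t/(2kn)\rfloor$ cycles end by time $t$, except with probability $e^{-t/(8n)}$. The sum in (ii) is therefore at most $Ce^{-ct/n}$.

*Condition (i).* Rescale (4.6) and apply Proposition 3. For any $S'$-bit function $M$ of the unflagged signs of a stage,
$$\mathbb E\big[(\mathbb E[\chi_\theta\mid M,L,\theta])^2\,\big|\,L\big]\le C(1+L/n)^2(S'/n)^{1-\epsilon}.$$
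Averaging over the geometric length $L$ leaves $C(S'/n)^{1-\epsilon}$.

Freeze the machine after time $t$, and consider the first $T=\lceil16t/n\rceil$ cycles. For each stage, record its length, the machine state just before its flagged letter, and the sign of that letter. This record determines $M_t$ unless all $T$ cycles end by time $t$. By Markov's inequality, that has probability at most $1/16$ under either law.

Given the record, the sign strings of different stages are independent under $U$. The likelihood ratio of the record is thus
$$\prod_{h=1}^T(1+\Delta_h),\qquad\Delta_h=\tfrac12y_h\prod_{j=1}^kg_{h,j}(\theta_j).$$
Here $g_{h,j}$ is the conditional mean of $\chi_{\theta_j}$ in stage $j$ of cycle $h$, given the record up to that stage. The fresh signs $y_h$ make the $\Delta_h$ martingale differences. The frequencies are independent, and the law of the record under $U$ does not involve them. Conditioning successively on the $k$ stages therefore gives $\mathbb E\Delta_h^2\le C(S'/n)^{k(1-\epsilon)}$. Now use (3.1). ∎

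### 4.3 Proof of Theorem 1

Take $k=1$ for the clock of Subsection 4.1. For either family, put
$$K=t/S',\qquad\beta=\frac1{k+1}+\epsilon,\qquad n=\lceil S'K^\beta\rceil.$$
For large $K$ we have $8\le n\le t$ and
$$V\le CK^{1-\beta-k\beta(1-\epsilon)}\le CK^{-\epsilon}.$$
Propositions 2, 4 and 5 then give average regret at least $ct/n-C\ge c'K^{k/(k+1)-\epsilon}$. For bounded $K$ the theorem follows from $R(t,S)\ge\log2$, which two constant sequences already force. Unused letters do not help a learner. This proves (a).

For (b), we still have to make the source stationary. If $P'\ge\lambda P$ as measures, write $P'=\lambda P+(1-\lambda)P''$. The mixing label carries information at most $\log2$, so for every $Q$,
$$\mathrm{KL}(P'\|Q)\ge\lambda\,\mathrm{KL}(P\|Q)-\log2. \tag{4.7}$$

The sum $\tau$ of the relay operators fixes the vector
$$\frac1k\Big[(1,0,\omega)_1+\sum_{j\ge2}(1,0,0)_j\Big],\qquad\omega=\frac1{n-(n-1)\gamma}\in[1/2,1].$$
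Each $(1,0,0)_j$ is a valid initial state, in which the first cycle ends with an unbiased sign. The fixed vector therefore defines a stationary process that dominates $P_\theta/(2k)$.

Under $\tau$, the $\pi$-coordinates follow an irreducible aperiodic chain. All eigenvalues of the remaining block have modulus $(1-1/n)\gamma<1$. So the powers of $\tau$ converge to a rank-one projection, and the process is mixing. Now (4.7) proves (b) for $\ell\ge4$.

For a binary alphabet, write flags and signs alternately. Three copies of $\mathbb R^{4k}$ represent the coded process: one is used between letters, and two remember the flag just read. The equal mixture of this process and its shift is stationary and ergodic, and has dimension at most $12k$. A binary learner gives a four-letter learner with the same memory and horizon $\lfloor t/2\rfloor$. One more use of (4.7) completes the proof. ∎

## 5 Learning with Little Memory

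### 5.1 Buffers and Finite Precision

We *smooth* each predictor below, replacing $q$ by $(1-1/t)q+1/(\ell t)$. On at most $t$ symbols this adds at most $\log4$ to the loss. It also caps the loss per symbol at $\log(\ell t)$.

Let $Q$ be the uniform mixture over a net from Subsection 2.1, and let $P$ belong to the family being covered. Then $Q\ge e^{-r}P'$ for some $P'$ with $\|P-P'\|_t\le t^{-4}$. If $\|\hat Q-Q\|_n\le e^{-r}t^{-4}$ with $n\le t$, then on words of length $n$,
$$P\{\hat Q<e^{-r}P/2\}\le2\sum_{\bar a}\big(P(\bar a)-e^r\hat Q(\bar a)\big)_+\le4t^{-4}. \tag{5.1}$$

*Proof of Theorem 2(a).* Use blocks of length $\min\{t,\,1+\lfloor S/\log_2\ell\rfloor\}$. Store the current block, and predict by the mixture over a net of all normal OOMs, restarted in each block. The conditional law of a block given the past is normal. By (5.1), each block costs $O(\log t)$. We call this the *buffer learner*. ∎

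We also need a rule for turning approximate word probabilities into predictions. Let $Q$ be a process, and let $\tilde Q$ be a real function with
$$\sum_{\bar a\in O^i}|\tilde Q(\bar a)-Q(\bar a)|\le\eta\qquad(i\le n).$$
Suppose the state of a machine after $\bar a$ determines the vector $(\tilde Q(\bar ay))_{y\in O}$ up to a positive factor. Predict proportionally to its positive part, or uniformly if that part vanishes. Normalization at most doubles the error of a step, weighted by $Q(\bar a)$. Summing over steps, the resulting law satisfies
$$\|\hat Q-Q\|_n\le2n\eta. \tag{5.2}$$

In a normed space of dimension $N$, let $\operatorname{rd}(v)$ be $\|v\|$ times the point nearest to $v/\|v\|$ in a fixed $\eta$-net of the unit sphere, with $\operatorname{rd}(0)=0$. This rounding is positively homogeneous and has relative error at most $\eta$. The direction of its output takes $O(N\log(1/\eta))$ bits.

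For a known normal OOM $P$, iterate $v\mapsto\operatorname{rd}(\tau_yv)$ from $w_0$, store only the direction, and take $\tilde Q=\sigma v$. By (2.2), the total error after $i$ steps is at most $(1+\eta)^i-1$. With $\eta=t^{-5}$, (5.2) gives a learner with $O(\log t)$ bits such that
$$\|\hat Q-P\|_t\le4t^{-3}. \tag{5.3}$$
After smoothing, its regret is $O(1)$.

### 5.2 Learning from Counting Matrices

The counting matrices of [20] list the numbers of occurrences of all words of length $2d+1$. The next auxiliary estimate bounds the effect of errors in these counts on long words. Its comparison of two norms follows an idea of Bochi [2].

**Proposition 6.** *There are $d$ and $C$, depending only on $\ell$ and $m$, such that any two processes of dimension at most $m$ satisfy*
$$\|P-P'\|_n\le Cn^{4m-2}\|P-P'\|_{2d+1}\qquad(n\ge1).$$

*Proof.* Write $P(\bar a)-P'(\bar a)=\sigma\tau_{\bar a}w$, using the direct sum of two normal OOMs. All entries lie in $[-1,1]$, and the sum $N_0$ of the two norms satisfies $\sum_aN_0(\tau_av)\le N_0(v)$.

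Regard the entries of $\sigma$ and the $\tau_a$ as indeterminates. By Hilbert's basis theorem, the module generated by all rows $\sigma\tau_{\bar a}$ is generated by those with $|\bar a|\le2d+1$, for some $d$. The finitely many polynomial coefficients that express the rows of length $2d+2$ are bounded when the entries lie in $[-1,1]$. So for $\delta>0$, the norm
$$N_1(v)=\delta N_0(v)+\sum_{|\bar a|\le2d+1}|\sigma\tau_{\bar a}v|$$
satisfies $\sum_aN_1(\tau_av)\le CN_1(v)$, uniformly in $\delta$.

By John's theorem and simultaneous diagonalization, there is a basis in which $N_1(v)\asymp|v|$ and $N_0(v)\asymp|Av|$. Here $|\cdot|$ is the Euclidean norm, $A=\operatorname{diag}(\lambda_1,\dots,\lambda_{2m})$ with $0<\lambda_1\le\dots\le\lambda_{2m}$, and the constants depend only on $m$. In this basis,
$$|(\tau_a)_{ij}|\le C\min\{1,\lambda_j/\lambda_i\}. \tag{5.4}$$

Split the indices into groups by cutting wherever $\lambda_{i+1}/\lambda_i>n^2$. Deleting the entries above the diagonal blocks changes $A\tau_aA^{-1}$ by $O(n^{-2})$. The resulting block triangular operators thus increase the summed $N_0$-norm by a factor at most $1+C/n^2$ per step. The diagonal blocks of their products are the products of their diagonal blocks. Hence the block diagonal parts $\tau_a^\square$ satisfy
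$$\sum_{\bar a\in O^h}|A\tau^\square_{\bar a}A^{-1}|\le C\qquad(h\le n). \tag{5.5}$$

Let $A'$ be diagonal, with the same successive ratios as $A$ inside the groups and with ratio $n$ at each cut. Its condition number is at most $n^{4m-2}$, and (5.5) also holds for $A'$. By (5.4), every entry of $A'\tau_aA'^{-1}$ outside the diagonal blocks is $O(1/n)$. Expanding a product according to the positions of these factors gives
$$\sum_{\bar a\in O^n}|A'\tau_{\bar a}A'^{-1}|\le\sum_j\binom nj(C/n)^jC^{j+1}\le C'.$$
Therefore $\sum_{\bar a\in O^n}N_1(\tau_{\bar a}w)\le Cn^{4m-2}N_1(w)$. The left side is at least $\|P-P'\|_n$. As $\delta\to0$, the limit of $N_1(w)$ is at most $(2d+2)\|P-P'\|_{2d+1}$. ∎

*Proof of Theorem 2(b).* Take $n=\lceil t^{1/(8m+2)}\rceil$. We may assume that $t$ is large enough for $n\ge2d+1$. Use $T=\lceil t/n\rceil$ blocks, numbered from $0$. Completing the last block can only increase the regret.

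The learner counts all words of length $2d+1$ and predicts uniformly in block $0$. At the start of block $j\ge1$, it copies the counts. It selects a process $P_j'$ of dimension at most $m$ whose distance from the empirical word distribution is within $1/t$ of the infimum. It then predicts the block by the finite-precision version $\hat P_j$ of $P_j'$ from (5.3). All this takes $O(\log t)$ bits.

Let $\bar P_j$ be the average of the conditional laws $P(\cdot\mid Y_1\cdots Y_i)$ over $0\le i\le jn-2d-1$. It has dimension at most $m$. The indicator of a word at position $i+1$, minus its conditional probability at time $i$, is orthogonal to all such terms at distance at least $2d+1$. So the expected distance between the empirical word distribution and $\bar P_j$ is at most $C/\sqrt{jn}$. Proposition 6 gives
$$\mathbb E\|\hat P_j-\bar P_j\|_n\le Cn^{4m-2}/\sqrt{jn}. \tag{5.6}$$

Let $B_j$ be the conditional law of block $j$ given its past. Call a word $\bar a\in O^n$ *novel* at block $j$ if
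$$B_j(\bar a)>\frac nT\sum_{h<j}B_h(\bar a).$$
By (2.2), all $B_j$ are dominated by $\mu(\bar a)=\sum_i|\sigma\tau_{\bar a}e_i|$, which has total mass at most $m$. For a fixed word, consider the last block at which it is novel. The sum of its probabilities up to that block is at most $(T/n+1)\mu(\bar a)$. Hence, on every path,
$$\sum_jB_j\{\text{novel words}\}\le m(T/n+1).$$

Since $\bar P_j\ge(jn)^{-1}\sum_{h<j}B_h$, a word that is not novel satisfies $B_j\le n^2\bar P_j$. Among such words, those with $\hat P_j<\bar P_j/2$ have $B_j$-mass at most $2n^2\|\hat P_j-\bar P_j\|_n$. Each remaining word contributes at most $\log(8n^2)$ to the regret, and no word contributes more than $n\log(\ell t)$. Summing with (5.6), the regret is at most
$$C\big(T+n^{4m+1/2}\sqrt T\big)\log t\le Ct^{1-1/(8m+2)}\log t.\qquad∎$$

### 5.3 Improving on the Buffer at Larger Memory Sizes

If the operators are known to accuracy about $1/b$, then $b$ consecutive symbols can be summarized in polylogarithmically many bits. The last learner searches for a region of parameters in which such summaries work.

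For an integer $1\le b\le t$, divide $[-1,1]^D$ into $N=(4Db)^D$ cubes. Keep those that contain the operators of a normal OOM. For each such cube $\kappa$, let $Q_\kappa$ be the uniform mixture over a net of the normal OOMs with operators in $\kappa$.

**Proposition 7.** *If $hb\le t$, there is a learner with $Ch\log^{D+1}t$ bits whose law satisfies $\|\hat Q_\kappa-Q_\kappa\|_{hb}\le e^{-r}t^{-4}$.*

*Proof.* Fix one normal OOM with operators $\tau_a^0$ in $\kappa$, and use its norm. All operators in $\kappa$ have the form $\tau_a(\zeta)=\tau_a^0+\zeta_a/(2Db)$ with $\zeta\in[-1,1]^D$. For a matrix polynomial $F=\sum_\alpha F_\alpha\zeta^\alpha$, put
$$\|F\|=\sum_\alpha2^{|\alpha|}\sum_i\|F_\alpha e_i\|.$$
By (2.2), $\sum_a\|\tau_a(\zeta)F\|\le(1+1/b)\|F\|$. So the norms of the polynomials $\tau_{\bar a}(\zeta)$, $\bar a\in O^i$, sum to at most $em$ for $i\le b$.

Let $[\cdot]_J$ denote truncation at degree $J$, which does not increase the norm. Start from the identity and define
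$$F_{\bar ay}=\operatorname{rd}\big([\tau_y(\zeta)F_{\bar a}]_J\big),$$
with relative rounding error $\eta\le1/b$. The errors $E_i=\sum_{\bar a\in O^i}\|F_{\bar a}-[\tau_{\bar a}]_J\|$ satisfy
$$E_{i+1}\le(1+1/b)\big(E_i+\eta(E_i+em)\big).$$
Thus $E_i\le Cb\eta$ for $i\le b$. For every $\zeta\in[-1,1]^D$, the absolute entries of the matrices $F_{\bar a}(\zeta)-\tau_{\bar a}(\zeta)$, $\bar a\in O^i$, consequently sum to at most $\eta'=C(2^{-J}+b\eta)$.

Cut the input into at most $h$ pieces of length $b$, the last possibly shorter. In each model of the net, replace the operator of a piece by its polynomial $F$, evaluated at that model. Average the results to obtain $\tilde Q$. By (2.2) for each model, the total error at each length is at most $(1+\eta')^h-1$.

The directions of the $h$ polynomials determine the next values of $\tilde Q$ up to a common factor, so (5.2) applies. It suffices to take $J$ and $\log(1/\eta)$ of order $\log t$. Each direction then occupies $O(\log^{D+1}t)$ bits. ∎

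*Proof of Theorem 2(c).* Put $h=\lfloor S/(C\log^{D+1}t)\rfloor$ and $b=\lfloor(t/h)^{1/(2D+2)}\rfloor$. In each block of length $hb$, run three smoothed predictors:

1. $\hat Q_\kappa$ for a current cube, the *champion*;
2. $\hat Q_\kappa$ for a freshly drawn uniform cube, the *challenger*;
3. the buffer learner with sub-blocks of length $h$.

Combine them by a Bayes mixture restarted in each block. Record each per-symbol loss to accuracy $t^{-2}$, which takes $O(\log t)$ bits in total. The block loss of the mixture then exceeds the smallest of the three by at most $\log3+2$.

Put $\Theta=r+\log(8t^3N)+1=O(\log t)$. At the end of a block, advance the champion to the next cube in a fixed cyclic order if its recorded loss exceeds the challenger's by more than $\Theta$.

Let $\kappa^*$ contain the true operators. By (5.1), Markov's inequality and a union bound, with probability $1-O(t^{-2})$ the following hold in every block.

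- The loss of $\hat Q_{\kappa^*}$ exceeds that of the source by at most $r+\log8$.
- The loss of the buffer learner exceeds that of the source by at most $Cb\log t$.
- No $\hat Q_\kappa$ beats the source by more than $\log(t^3N)$.

On this event, the champion never leaves $\kappa^*$. The complementary event contributes $O(1)$ to the regret.

Call a block *bad* if the champion's loss exceeds that of $\hat Q_{\kappa^*}$ by more than $\Theta+1$. The challenger is independent of the champion and of the contents of the block. So a bad block advances the champion with conditional probability at least $1/N$. At most $N$ advances precede the first visit to $\kappa^*$. The expected number of bad blocks before that visit is therefore at most $N^2$.

A bad block costs $O(b\log t)$, and any other block costs $O(\log t)$. The regret is at most
$$C\Big(\frac t{hb}+N^2b\Big)\log t\le C(t/h)^{1-1/(2D+2)}\log t,$$
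which proves the claim. ∎

Corollary 1 follows from Theorem 1, with $k=\lfloor m/12\rfloor$ when $m\ge12$, and from Theorem 2(a) and (b).

## 6 Conclusion

From dimension three onward, no small recursive summary learns OOMs as well as the stored data in the worst case. The short-range limitation noticed in [20] cannot be removed by a better choice of adjustable matrices, or by any other update rule. Among learners with $t^{o(1)}$ bits, counting matrices already give the best possible order of the exponent, $1-\Theta(1/m)$. For the three-dimensional clock, the threshold amplitude $s\approx(tS)^{-1/4}$ is the scaling familiar from semi-coherent searches for periodic signals [3].

Several questions remain. The exact exponent of $t/S$ is not determined by our bounds. The upper bounds ignore computation time, and the counting learner fits a valid model by minimum distance, so they are not guarantees for EC itself. Finally, our hard sources rely on long-lived rotations. We do not know whether HMMs with a fixed number of states, or OOMs of dimension two, admit polylogarithmic regret with polylogarithmic memory.

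## References

[1] T. Berg, O. Ordentlich, and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225.

[2] J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra and its Applications*, 368:71–81, 2003.

[3] P. R. Brady and T. Creighton. Searching for periodic sources with LIGO. II. Hierarchical searches. *Physical Review D*, 61:082001, 2000.

[4] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

[5] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

[6] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. In *COLT*, 2018.

[7] M. Fanizza, N. Galke, J. Lumbreras, C. Rouzé, and A. Winter. Learning finitely correlated states: stability of the spectral reconstruction. arXiv:2312.07516.

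[8] S. Garg, P. K. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. In *APPROX/RANDOM*, 2021.

[9] Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

[10] D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78:1460–1480, 2012.

[11] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6):1371–1398, 2000.

[12] A. N. Korotkov and D. V. Averin. Continuous weak measurement of quantum coherent oscillations. *Physical Review B*, 64:165310, 2001.

[13] R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27:199–207, 1981.

[14] A. Liu and A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536.

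[15] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. In *STOC*, 2005.

[16] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. In *FOCS*, 2016.

[17] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

[18] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *STOC*, 2018.

[19] T. Tao and C. Thiele. Nonlinear Fourier analysis. arXiv:1201.5129.

[20] M. Zhao and H. Jaeger. The error controlling algorithm for learning OOMs. Technical Report No. 6, Jacobs University Bremen, 2007.

[21] An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.

[22] Sample–memory tradeoffs for one-pass learning with noisy labels. arXiv:2612.50783.
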